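\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Eigenvalue statistics for conjugate random quantum channels:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Collins and Nechita [\textit{Ann. Appl. Probab.} \textbf{21} (2011) 1136--1179] on the image of the Bell state under the tensor product of a Haar random quantum channel with its conjugate. The channel has input and output dimension $n$ and environment dimension $k\sim cn$, with $c>0$ fixed. The theorem describes the largest eigenvalue, the Marchenko--Pastur bulk and the von Neumann entropy of the output as $n\to\infty$. By working in a basis of Hermitian matrices and matching covariances, we reduce it to the classical Marchenko--Pastur theorem for a real Gaussian matrix. Weingarten calculus and the combinatorics of permutations are not needed. The convergence of the rescaled largest eigenvalue, originally stated in probability, is obtained almost surely.
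\end{abstract}

\section{Introduction}

In \cite{CN}, Collins and Nechita determined the asymptotic spectrum of a random matrix model due to Hayden and Winter \cite{HW}, whose eigenvalues live on two different scales. The purpose of the present paper is to derive their result from a few classical facts about Gaussian and Haar unitary matrices.

The model comes from quantum information theory. A \textit{quantum channel} is a completely positive, trace-preserving linear map between matrix algebras, and the \textit{von Neumann entropy} of a density matrix $\rho$ is $H(\rho)=-\Tr\rho\log\rho$. Hastings \cite{Has} showed that the smallest entropy of an output of a channel is not additive under tensor products. His counterexample, like those of \cite{HW} for R\'enyi entropies, pairs a random channel with its complex conjugate and uses a Bell state as the input.

Here is the precise setting. Fix $c>0$, let $k=k_n$ be positive integers with $k/n\to c$, and put $N=nk$. A Haar distributed matrix $U\in\U(N)$ defines an isometry $V\colon\C^n\to\C^n\otimes\C^k$ by $Vx=U(x\otimes e_1)$. Tracing out $\C^k$ gives two channels on $\M_n(\C)$,
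\[
\Phi(\rho)=\Tr_k(V\rho V^*),\qquad \ol\Phi(\rho)=\Tr_k(\ol V\rho\,\ol V^{*}).
\]
The Bell state $E_n$ is the projection onto $\Omega=n^{-1/2}\sum_{i=1}^n e_i\otimes e_i$, and the object of study is the $n^2\times n^2$ density matrix
\[
Z_n=[\Phi\otimes\ol\Phi](E_n).
\]
Almost sure statements below hold for any joint law of the unitary matrices corresponding to different values of $n$.

\begin{theorem}\label{thm:main}
Let $\lambda_1\geq\cdots\geq\lambda_{n^2}$ be the eigenvalues of $Z_n$. Almost surely, as $n\to\infty$ and $k/n\to c$:
\begin{itemize}
\item $cn\lambda_1\to1$;
\item the measure $\frac{1}{n^2-1}\sum_{i=2}^{n^2}\delta_{c^2n^2\lambda_i}$ converges, weakly and in moments, to the Marchenko--Pastur distribution of parameter $c^2$;
\item the entropy satisfies
\begin{equation}\label{eq:entropy}
H(Z_n)=
\begin{cases}
\displaystyle 2\log n-\frac{1}{2c^2}+o(1), & \text{if } c\geq1,\\[8pt]
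\displaystyle 2\log(cn)-\frac{c^2}{2}+o(1), & \text{if } 0<c<1.
\end{cases}
\end{equation}
\end{itemize}
\end{theorem}

This is the main theorem of \cite{CN}, except that the first limit is proved there in probability. The original proof expands the moments of $Z_n$ by Weingarten calculus and solves a minimization problem over pairs of permutations. The bulk requires a second expansion, for a compression of $Z_n$, in which the dominant terms must be shown to cancel. Almost sure convergence requires a further computation of subleading terms. Other scalings of $k$ are treated by the same method in \cite{CN2}.

Our proof replaces these computations by one covariance. Up to normalization, the eigenvalues of $Z_n$ are the squared singular values of a real matrix: the matrix of coefficients of the projection $VV^*$ in a product basis of Hermitian matrices. Its mean has rank one and produces $\lambda_1$. Its centered part is close to a sum of $n$ independent matrices whose entries are \emph{uncorrelated and of equal variance}. The moment proof of the central limit theorem then compares it with a real Gaussian matrix with independent entries, and no term of the expansion has to be evaluated. All three assertions follow from the resulting moment convergence, Theorem~\ref{thm:X}.

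Each ingredient has antecedents. Hermitian bases were used by Bruzda, Cappellini, Sommers and \.Zyczkowski \cite{BCSZ} to propose real Gaussian matrices as a model for random channels; see also \cite{KNPPZ}. For $k=n$, our Proposition~\ref{prop:Y} is contained in a theorem of Aubrun and Nechita \cite[Theorem 2.1]{AN}, whose proof uses graphical Wick calculus, a cancellation argument and geodesics in the symmetric group. Lancien, Oliveira Santos and Youssef \cite{LOY} apply the central limit expansion to self-adjoint channels, and evaluate the surviving terms by asymptotic freeness. Comparing a sum of independent matrices with the Gaussian matrix of the same covariance is a general principle, developed by Brailovskaya and van Handel \cite{BvH} and applied to channels in \cite{LY}. Passing from Gaussian to Haar matrices by conditioning on the polar part appears in the work of Pisier \cite{Pis} and of Gonz\'alez-Guill\'en, Junge and Nechita \cite{GJN} on spectral gaps. Pawela, Pucha{\l}a and \.Zyczkowski \cite[Lemmas 1--3]{PPZ} carry out this step for a partial trace of $VV^*$, in the same form as our Section~\ref{sec:haar}, and also combine it with concentration on the unitary group. Our contribution is to combine these ideas into a direct reduction of Theorem~\ref{thm:main} to the Marchenko--Pastur theorem. No result of the papers just listed, or of \cite{CN}, is assumed.

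The plan is as follows. Section~\ref{sec:tools} states the classical facts that we use. Section~\ref{sec:gauss} introduces the real matrix and finds the limiting moments of its centered part. Section~\ref{sec:conj} deduces Theorem~\ref{thm:main}. The variance bound needed for almost sure convergence is in the Appendix.

\section{Gaussian matrices and Haar unitary matrices}\label{sec:tools}

Throughout, $p\geq1$ is a fixed integer. Implied constants may depend on $p$ and on the sequence $(k_n)$.

\subsection{Moments and norms}

We write $\|M\|$ for the operator norm of a matrix, $\|M\|_{\HS}$ for its Hilbert--Schmidt norm, and $s_1(M)\geq s_2(M)\geq\cdots$ for its singular values, followed by zeros. Weyl's inequalities state that
\begin{equation}\label{eq:weyl}
s_{i+j-1}(M+M')\leq s_i(M)+s_j(M').
\end{equation}
For a real random matrix $M$ of size $n^2\times k^2$ and for $q\geq1$, put
\[
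\tau_p(M)=n^{-2}\Tr\bigl[(MM^*)^p\bigr],\qquad
\|M\|_q=\Bigl(n^{-2}\,\E\sum_i s_i(M)^q\Bigr)^{1/q}.
\]
Thus $\E\tau_p(M)=\|M\|_{2p}^{2p}$ and $\|M\|_q^q\leq\E\|M\|^q$. The quantity $\|\cdot\|_q$ is a norm, and by Jensen's inequality conditional expectations do not increase it. H\"older's inequality, for Schatten norms and then for expectations, gives
\begin{equation}\label{eq:holder}
\bigl|n^{-2}\,\E\Tr(M_1M_2^*\cdots M_{2p-1}M_{2p}^*)\bigr|\leq\prod_{j=1}^{2p}\|M_j\|_{q_j}
\qquad\text{if }\sum_j\frac1{q_j}=1.
\end{equation}
The matrix inequalities used here can be found in \cite[Chapters III and IV]{Bha}.

\subsection{The Marchenko--Pastur distribution}

The Marchenko--Pastur distribution of parameter $t>0$ is
\[
\pi_t=\max(1-t,0)\,\delta_0+\frac{\sqrt{4t-(x-1-t)^2}}{2\pi x}\,\mathbf 1_{\{|x-1-t|\leq2\sqrt t\}}\,dx .
\]

\begin{theorem}\label{thm:MP}
Let $A$ be an $a\times b$ matrix with independent standard Gaussian entries, real or complex.
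\begin{enumerate}
\item[(a)] For each $q\geq1$, $\E\|A\|^q\leq C_q(a+b)^{q/2}$, where $C_q$ depends only on $q$.
\item[(b)] If $a\to\infty$ and $b/a\to t>0$, then $a^{-1}\E\Tr[(AA^*/a)^p]\to\int x^p\,d\pi_t$.
\end{enumerate}
\end{theorem}

Part (a) is the usual bound on the norm \cite[Theorem 4.4.5]{Ver}. Part (b) is the Marchenko--Pastur theorem \cite{MP} in its moment form; see \cite[Chapter 3]{BS}. We also need an integral familiar from Page's entropy formula \cite{Page}.

\begin{lemma}\label{lem:integral}
The integral $\int x\log x\,d\pi_t$ equals $t\log t+\frac12$ if $t\geq1$, and $\frac{t^2}{2}$ if $0<t<1$.
\end{lemma}

\begin{proof}
Substitute $x=1+t+2\sqrt t\cos\theta$ with $0\leq\theta\leq\pi$, so that $x\,d\pi_t=\frac t\pi(1-\cos2\theta)\,d\theta$. With $r=\min(t,1/t)^{1/2}$ we have $x=\max(1,t)\,|1+re^{i\theta}|^2$, hence, in $L^2[0,\pi]$,
\[
\log x=\log\max(1,t)+2\sum_{j\geq1}\frac{(-1)^{j-1}r^j}{j}\cos j\theta .
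\]
Only the constant and the term $j=2$ contribute. They give $t\log\max(1,t)+tr^2/2$.
\end{proof}

\subsection{The Poincar\'e inequality}

For a smooth real function $f$ on $\U(N)$, let $|\nabla f|(U)$ be the maximum of $\frac{d}{ds}f(e^{isK}U)|_{s=0}$ over Hermitian matrices $K$ with $\|K\|_{\HS}=1$.

\begin{theorem}\label{thm:poincare}
If $U$ is Haar distributed on $\U(N)$, then $\Var f(U)\leq\frac6N\,\E\bigl[|\nabla f|(U)^2\bigr]$.
\end{theorem}

This is the logarithmic Sobolev inequality of \cite[Theorem 15]{MM}, applied to $1+\varepsilon f$ with $\varepsilon\to0$.

\section{Gaussianization in a Hermitian basis}\label{sec:gauss}

\subsection{The real matrix model}

Choose Hilbert--Schmidt orthonormal bases $(B_\alpha)$ of $\M_n(\C)$ and $(C_\beta)$ of $\M_k(\C)$ consisting of Hermitian matrices. Every Hermitian operator $M$ on $\C^n\otimes\C^k$ can be written as
\[
M=\sum_{\alpha,\beta}T(M)_{\alpha\beta}\,B_\alpha\otimes C_\beta,
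\qquad T(M)_{\alpha\beta}=\Tr\bigl[M(B_\alpha\otimes C_\beta)\bigr].
\]
The \textit{coefficient matrix} $T(M)$ is real, has size $n^2\times k^2$, and satisfies $\|T(M)\|_{\HS}=\|M\|_{\HS}$. Let $P=VV^*$.

\begin{lemma}\label{lem:model}
The following statements hold.
\begin{enumerate}
\item[(i)] $Z_n$ is unitarily equivalent to $n^{-1}T(P)T(P)^*$.
\item[(ii)] $T(\I)$ has rank one and operator norm $\sqrt{nk}$.
\item[(iii)] If $A$ is the $n\times k$ matrix of coordinates of a vector $g\in\C^n\otimes\C^k$, then $\|T(gg^*)\|=\|A\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define the realignment of $M$ by $R(M)_{(a,b),(s,t)}=M_{(a,s),(b,t)}$, for $a,b\leq n$ and $s,t\leq k$. Then
\[
R(M)_{(a,b),(s,t)}=\sum_{\alpha,\beta}(B_\alpha)_{ab}\,T(M)_{\alpha\beta}\,(C_\beta)_{st}.
\]
Since the bases are orthonormal, $R(M)$ is $T(M)$ multiplied on each side by a unitary matrix. It therefore suffices to prove the three statements for $R$.

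The vector $(V\otimes\ol V)\Omega$ has coordinates $n^{-1/2}\sum_iV_{(a,s),i}\ol{V_{(b,t),i}}=n^{-1/2}P_{(a,s),(b,t)}$. Tracing out the indices $s$ and $t$ gives $Z_n=n^{-1}R(P)R(P)^*$, which proves (i). The entries of $R(\I)$ are $\delta_{ab}\delta_{st}$, which proves (ii). Finally $R(gg^*)=A\otimes\ol A$, which proves (iii).
\end{proof}

The mean of $P$ is $\I/k$, so we split $kP=(kP-\I)+\I$ and put
\[
X=n^{-1/2}\,T(kP-\I),\qquad D=n^{-1/2}\,T(\I).
\]
By Lemma~\ref{lem:model},
\begin{equation}\label{eq:spike}
k^2\lambda_i=s_i(X+D)^2,\qquad \operatorname{rank}D=1,\qquad \|D\|=\sqrt k .
\end{equation}
It remains to understand $X$. We begin with its Gaussian analogue.

\subsection{Coefficients of Wishart matrices}

Let $G$ be an $N\times n$ matrix of independent standard complex Gaussian variables, with columns $g_1,\ldots,g_n\in\C^n\otimes\C^k$. Put
\[
Y=n^{-3/2}\,T(GG^*-n\I)=\frac1{\sqrt n}\sum_{i=1}^n\eta_i,
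\qquad\text{where }\eta_i=\frac1n\,T(g_ig_i^*-\I).
\]

\begin{proposition}\label{prop:Y}
As $n\to\infty$ and $k/n\to c$, we have $\E\tau_p(Y)\to\int x^p\,d\pi_{c^2}$ for every $p\geq1$.
\end{proposition}

\begin{proof}
The matrices $\eta_i$ are independent and identically distributed. Let $K$ be Hermitian with eigenvalues $\kappa_j$. By unitary invariance, $\Tr[(g_1g_1^*-\I)K]$ has the law of $\sum_j\kappa_j(|G_{j1}|^2-1)$, so it has mean $0$ and variance $\Tr K^2$. By polarization, and since the $B_\alpha\otimes C_\beta$ are orthonormal, the entries of $\eta_1$ are centered, uncorrelated and of variance $n^{-2}$.

Let $\gamma_1,\ldots,\gamma_n$ be independent real $n^2\times k^2$ matrices with independent centered Gaussian entries of variance $n^{-2}$. Then $\gamma_1$ and $\eta_1$ have the same mean and covariance. The matrix $\Gamma=n^{-1/2}\sum_i\gamma_i$ has the law of $\gamma_1$, so Theorem~\ref{thm:MP}(b), with $a=n^2$ and $b=k^2$, gives
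\[
\E\tau_p(\Gamma)\to\int x^p\,d\pi_{c^2}.
\]
In particular $\|\gamma_1\|_{2p}=O(1)$. If $A$ is the $n\times k$ matrix of coordinates of $g_1$, then Lemma~\ref{lem:model}(iii) and Theorem~\ref{thm:MP}(a) also give
\[
\|\eta_1\|_{2p}\leq\frac2n\,\|T(g_1g_1^*)\|_{2p}\leq\frac2n\bigl(\E\|A\|^{4p}\bigr)^{1/(2p)}=O(1).
\]

Now expand
\[
\E\tau_p(Y)=n^{-p}\sum_{i_1,\ldots,i_{2p}=1}^n n^{-2}\,\E\Tr\bigl(\eta_{i_1}\eta_{i_2}^*\cdots\eta_{i_{2p-1}}\eta_{i_{2p}}^*\bigr),
\]
and compare it term by term with the same expansion of $\E\tau_p(\Gamma)$.
\begin{itemize}
\item If some value occurs exactly once in $(i_1,\ldots,i_{2p})$, both terms vanish, by independence and centering.
\item If every value that occurs does so exactly twice, the two terms are equal. Indeed, when the trace is written in matrix entries, each expectation factors into covariances.
\item Each remaining tuple takes at most $p-1$ distinct values, so there are $O(n^{p-1})$ of them. Both terms are $O(1)$, by \eqref{eq:holder} with all $q_j=2p$.
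\end{itemize}
Hence $\E\tau_p(Y)-\E\tau_p(\Gamma)=O(1/n)$.
\end{proof}

\subsection{Coefficients of random projections}\label{sec:haar}

\begin{theorem}\label{thm:X}
As $n\to\infty$ and $k/n\to c$, we have $\tau_p(X)\to\int x^p\,d\pi_{c^2}$ for every $p\geq1$, in expectation and almost surely.
\end{theorem}

\begin{proof}
The matrix $S=G^*G$ is almost surely invertible, and $GS^{-1/2}$ is an isometry. Multiplying $G$ on the left by a fixed unitary matrix preserves its law and does not change $S$. Conditionally on $S$, the isometry $GS^{-1/2}$ therefore has the unique unitarily invariant law, which is the law of $V$. To compute expectations we may thus take $V=GS^{-1/2}$, independent of $S$.

The entries of $S$ are the inner products $g_i^*g_j$. Hence $\E S=N\I_n$, and each of the $n^2$ entries has variance $N$. Since $GG^*=VSV^*$ and $X=n^{-3/2}T(NP-n\I)$, we have
\[
Y-X=n^{-3/2}\,T\bigl(V(S-N\I_n)V^*\bigr).
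\]
It follows that
\[
\E[Y\mid V]=X
\qquad\text{and}\qquad
\|Y-X\|_2^2=n^{-5}\,\E\|S-N\I_n\|_{\HS}^2=\frac{k}{n^2}.
\]
The first identity gives $\|X\|_{4p-2}\leq\|Y\|_{4p-2}$, and the latter is bounded by Proposition~\ref{prop:Y}. Replace the $2p$ factors of $(YY^*)^p$ by those of $(XX^*)^p$, one at a time. At each step apply \eqref{eq:holder}, with exponent $2$ for the factor $Y-X$ and $4p-2$ for the other $2p-1$ factors. This gives
\[
|\E\tau_p(Y)-\E\tau_p(X)|\leq2p\,\|Y-X\|_2\,\|Y\|_{4p-2}^{2p-1}=O(n^{-1/2}),
\]
and the convergence in expectation follows from Proposition~\ref{prop:Y}. The almost sure convergence is a direct application of Theorem~\ref{thm:poincare}, written out in the Appendix.
\end{proof}

\section{Tensor products of conjugate channels}\label{sec:conj}

The rest of the argument is deterministic. We fix an outcome for which $\tau_p(X)\to\int x^p\,d\pi_{c^2}$ for all $p$. Such outcomes have probability one by Theorem~\ref{thm:X}, and implied constants may now depend on the outcome. Write
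\[
x_i=k^2\lambda_i=s_i(X+D)^2,\qquad y_i=s_i(X)^2 .
\]

\subsection{Eigenvalues}

Since $k/(cn)\to1$, the next result gives the first two assertions of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:eigen}
Almost surely, as $n\to\infty$ and $k/n\to c$:
\begin{itemize}
\item $k\lambda_1=1+O(n^{-1/2+\varepsilon})$ for every fixed $\varepsilon>0$;
\item the measure $\nu_n=\frac1{n^2-1}\sum_{i=2}^{n^2}\delta_{k^2\lambda_i}$ converges to $\pi_{c^2}$, weakly and in moments.
\end{itemize}
\end{theorem}

\begin{proof}
For every $p$ we have $y_1^p\leq n^2\tau_p(X)=O(n^2)$. Hence $y_1=O(n^\varepsilon)$ for every $\varepsilon>0$. By \eqref{eq:spike} and the triangle inequality,
\[
\bigl|\sqrt{x_1}-\sqrt k\bigr|\leq\|X\|=\sqrt{y_1}.
\]
Dividing by $\sqrt k$ proves the first statement.

Since $s_2(D)=0$, inequality \eqref{eq:weyl} applied to $X+D$ and to $(X+D)-D$ gives $y_{i+1}\leq x_i\leq y_{i-1}$ for $i\geq2$. Summing $p$th powers, we get
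\[
\tau_p(X)-\frac{2y_1^p}{n^2}\leq\frac1{n^2}\sum_{i=2}^{n^2}x_i^p\leq\tau_p(X).
\]
As $y_1^p=o(n^2)$, the moments of $\nu_n$ converge to those of $\pi_{c^2}$. The limit has compact support, so the convergence also holds weakly.
\end{proof}

\subsection{Von Neumann entropy}

\begin{proposition}
Almost surely, as $n\to\infty$ and $k/n\to c$, the entropy of $Z_n$ satisfies \eqref{eq:entropy}.
\end{proposition}

\begin{proof}
Since $\sum_i\lambda_i=1$,
\[
H(Z_n)=2\log k-\frac{x_1\log x_1}{k^2}-\frac{n^2-1}{k^2}\int x\log x\,d\nu_n .
\]
By Theorem~\ref{thm:eigen} we have $x_1\sim k$, so the middle term tends to zero. The measures $\nu_n$ converge weakly and have bounded second moments. The function $x\log x$ is continuous on $[0,\infty)$ and is $o(x^2)$ at infinity, so it is uniformly integrable and its integrals converge. Therefore
\[
H(Z_n)=2\log(cn)-\frac1{c^2}\int x\log x\,d\pi_{c^2}+o(1).
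\]
Lemma~\ref{lem:integral} with $t=c^2$ gives \eqref{eq:entropy}, the last assertion of Theorem~\ref{thm:main}.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of the almost sure convergence in Theorem~\ref{thm:X}]
Regard $f=\tau_p(X)$ as a function of $U$. Let $K$ be Hermitian with $\|K\|_{\HS}=1$, and let a dot denote the derivative at $s=0$ along $e^{isK}U$. Then $\dot P=i(KP-PK)$ has Hilbert--Schmidt norm at most $2$, so $\|\dot X\|_{\HS}\leq2k/\sqrt n$. By the Cauchy--Schwarz inequality,
\[
|\dot f|=\frac{2p}{n^2}\,\bigl|\Tr\bigl[\dot X^*(XX^*)^{p-1}X\bigr]\bigr|
\leq\frac{2p}{n^2}\cdot\frac{2k}{\sqrt n}\cdot n\,\tau_{2p-1}(X)^{1/2}.
\]
We have already shown that $\E\tau_{2p-1}(X)$ converges, so Theorem~\ref{thm:poincare} gives
\[
\Var\tau_p(X)\leq\frac6{nk}\cdot\frac{16p^2k^2}{n^3}\,\E\tau_{2p-1}(X)=O(n^{-3}).
\]
These variances are summable. By Chebyshev's inequality and the Borel--Cantelli lemma, $\tau_p(X)-\E\tau_p(X)\to0$ almost surely.
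\end{proof}

\end{document}
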